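# Rarest-First without Suppression: Cyclic Altruism Stabilizes Three Swarms at All Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** If peers leave as soon as they finish, a work-conserving piece-selection policy is unstable once a swarm's arrival rate exceeds the seed's upload rate. This is known for a single swarm and for fully altruistic swarms. Khan, Moharrami and Subramanian obtained stability at all arrival rates in a multi-swarm model by suppressing some transfers. We construct an example in their model that needs no suppression. Three swarms want disjoint files, and each caches and uploads the file of the next one in cyclic order. Peers make optimistic unchokes at a positive rate, and pieces are chosen by rarest-first over the whole cache. This network is stable, with finite mean sojourn time, for all arrival rates, all file sizes and every positive seed rate. Adding or deleting one helping relation destroys this property. The example follows from a sufficient and a necessary condition for stability, valid for disjoint files and any directed graph of helping relations. The two conditions do not always coincide. They do, up to the boundary, when help is reciprocal. In that case stability is determined by a maximum-weight independent set and is coNP-hard to decide.

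**Index Terms:** P2P file-sharing, rarest-first, multi-swarm networks, last-piece syndrome, kernels of digraphs, Lyapunov drift.

## I. Introduction

Suppose that one seed must deliver several files to streams of peers. The peers meet at random, exchange pieces, and leave the moment their own file is complete. We would like the network to carry any load, since every arrival brings upload capacity with it.

The obstacle is the *last-piece syndrome* [2]. A large group of peers, the *one-club*, can come to lack the same single piece. A newcomer who obtains that piece soon gets all the others from the club and leaves. The club is then served by little more than the seed.

Khan, Moharrami and Subramanian [1] take this as their starting point. They argue that a stable protocol must sometimes make peers hold off downloading, and they design Rarest-First with Probabilistic Mode-Suppression (RFwPMS) to keep this to a minimum. Their model lets each swarm choose which other files it caches and which other swarms it serves. RFwPMS is stable for all such choices.

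We ask how far suppression can be reduced if these choices are made well. Specifically, we look for a network with three properties:

- Peers arrive empty and leave immediately on completion.
- The piece-selection policy never declines an available transfer.
- The network is stable at all arrival rates, however slow the seed.

Neither selfish nor fully altruistic swarms can have all three. We show that a directed triangle of swarms does.

### A. Related Work

- Hajek and Zhu [2] showed that a single swarm is transient under work-conserving policies when its arrival rate exceeds the seed's rate. Proposition 2 of [1] extends this to tit-for-tat contacts. Our instability proof adapts the one-club argument of [2].

- Zhu and Hajek [3] showed that the network is stable at all arrival rates if finished peers stay, on average, long enough to upload one more piece. Our peers never stay after finishing. We do share their observation that a merely critical branching process of piece holders is enough.

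- Stability with non-persistent peers has been obtained by declining selected transfers. See Norros, Reittu and Eirola [4], Oğuz, Anantharam and Norros [5], Bilgen and Wagner [6], Reddyvari, Parag and Shakkottai [7], and [1].

- The closest work concerns *universal swarms*, in which every peer may cache every file. Zhou, Ioannidis and Massoulié [8] showed in a fluid model that at most one such swarm becomes unstable. Zhu, Ioannidis, Hegde and Massoulié [9] found the stability region in a stochastic model with work-conserving policies. For disjoint files, each arrival rate must be below the seed's rate. This is the case of a complete helper graph below.

We know of no earlier network in this family of models with all three properties above.

### B. Contributions

All results assume disjoint files and a positive optimistic-unchoke rate. Tit-for-tat contacts are allowed at any rate. A *helper graph* specifies which swarms cache and serve which files. Rarest-first (RF) ranks a peer's own pieces and its extra pieces together.

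a) On the directed triangle, RF is stable for all arrival rates (Corollary 1). The same is possible for any number $M\ge3$ of swarms, with at most two extra files per peer (Corollary 2).

b) For every helper graph we give a sufficient condition for stability of RF (Theorem 2). We also give a necessary condition that applies to every work-conserving policy (Theorem 1).

c) A work-conserving policy can be stable at all arrival rates only if the helper graph has a directed odd cycle. On at most three swarms, only the directed triangle works (Corollary 3).

d) We find the stability region of RF, up to its boundary, for all symmetric helper graphs and for a class of hierarchies. Deciding stability is coNP-hard (Corollaries 4 and 5).

### C. Organization

Section II gives the model and the instability theorem. Section III proves the stability theorem from a structural proposition, whose proof is in Appendix A. Section IV draws consequences, and Section V concludes. Appendix B proves the instability theorem.

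### D. Notation

We write $a\wedge b=\min\{a,b\}$ and $(a)^+=\max\{a,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. The main symbols are collected in Appendix C.

## II. System Model

We use the model of [1] with optimistic unchoking switched on.

### A. Key Model Assumptions

Let $\mathcal W$ be a family of $M$ pairwise disjoint, non-empty, finite sets of pieces, called *files*. Swarm $W$ consists of the peers who want file $W$. They arrive empty, in independent Poisson processes of rates $\lambda_W>0$, and leave as soon as they hold all of $W$. A permanent seed holds every piece. For $I\subseteq\mathcal W$ put $\lambda(I)=\sum_{W\in I}\lambda_W$, and let $|\lambda|=\lambda(\mathcal W)$.

The **helper graph** is a directed graph on $\mathcal W$ without loops. An arc $B\to A$ is read "$B$ helps $A$". It means that $B$-peers cache pieces of file $A$ and upload to $A$-peers. In the terms of [1], the downloadable set and the ally-set of $B$ are

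$$\mathcal F_B=B\cup\bigcup_{A:\,B\to A}A,\qquad \mathcal W_B=\{B\}\cup\{A:B\to A\}.$$

Pieces of $\mathcal F_B\setminus B$ are *extra* pieces for $B$. Let $K=\max_W|\mathcal F_W|$.

### B. State Description

A $W$-peer holding the set $S$ has *type* $(W,S)$, where $S\subseteq\mathcal F_W$ and $W\not\subseteq S$. The state $\mathbf x$ lists the number of peers of each type. We write $|\mathbf x|$ for the total population, $n_W$ for the population of swarm $W$, and $c_W^{(i)}$ for the number of $W$-peers holding piece $i$.

A **one-club type** is a type $(W,\mathcal F_W\setminus\{r\})$ with $r\in W$.

### C. Peer-Contact Policy

Contacts are driven by independent Poisson clocks.

a) *Seed.* At rate $U>0$ the seed pushes to a uniformly chosen peer.

b) *Optimistic unchoke.* At rate $\mu>0$ each peer unchokes a uniformly chosen other peer. It pushes if that peer's swarm is in its ally-set.

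c) *Tit-for-tat.* At rate $\kappa\ge0$ each peer opens a two-sided contact with a uniformly chosen other peer. A party reveals its cache, and may push, exactly when the other's swarm is in its ally-set. It then pushes with probability one if it was shown a piece of its own file that it lacks. Otherwise it pushes with probability $p\in[0,1]$. The two pushes are simultaneous and are based on the state before the contact.

In the notation of [1], the rates $U,\mu,\kappa$ are $LU,\hat\mu,(L-1)\mu$.

### D. Piece-Selection Policy

When a holder of $S'$ pushes to a $(W,S)$-peer, the *available* pieces are $(S'\cap\mathcal F_W)\setminus S$.

**Definition 1.** A policy is **work-conserving** if every push with an available piece transfers one such piece. The choice may be random and may depend on the state. **Rarest-first (RF)** is the work-conserving policy that chooses uniformly among the available pieces $i$ with the smallest $c_W^{(i)}$.

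### E. Process Description

The state $\mathbf x(t)$ is a Markov chain, with generator $Q$. It does not explode, since each peer downloads at most $K$ pieces. A transition involves at most two downloads and at most two departures. Let $D(\mathbf x)$ be the total rate at which pieces, including extra pieces, are downloaded in state $\mathbf x$.

**Definition 2.** Let $t_0$ be the hitting time of the empty state. The network is **stable** if

$$\mathbb E\int_0^{t_0}(1+|\mathbf x(t)|)\,dt<\infty$$

from every initial state. It is **unstable** if, from some initial state, $|\mathbf x(t)|\to\infty$ with positive probability.

In a stable network the empty state is positive recurrent and the stationary population has finite mean. By Little's law, the mean sojourn time is then finite too.

### F. Last-Piece Syndrome vs. Inter-Swarm Help

For $I\subseteq\mathcal W$, let $I^+$ be the set of swarms helped by some member of $I$. Let $I^-$ be the set of swarms that help some member of $I$.

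**Definition 3.** A non-empty set $I$ is **independent** if $I\cap I^+=\emptyset$. An independent set $I$ is

- **admissible** if every swarm in $I^-$ has a helper in $I$, that is, if $I^-\subseteq I^+$;
- **viable** if every swarm in $I^-$ has a helper outside $I^+$.

Every admissible set is viable. Admissible sets are the non-empty admissible sets of Dung [10] and, with arcs reversed, the semikernels of Neumann-Lara [11].

**Theorem 1.** *If $\lambda(I)>U$ for some admissible set $I$, then the network is unstable under every work-conserving policy. Under RF, the population then tends to infinity with positive probability even from the empty state.*

The proof is in Appendix B. The idea is that one-clubs in $I$ quickly serve, and so remove, every peer who could bring them their missing pieces. Theorem 1 directs us to helper graphs with no admissible set.

## III. Stability of Rarest-First in the Multi-Swarm

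**Theorem 2.** *If $\lambda(I)<U$ for every viable set $I$, then the network is stable under RF.*

**Corollary 1.** *Let the helper graph be the directed triangle $B\to A\to C\to B$. Then RF is stable for all arrival rates, all file sizes, and all $U,\mu>0$, $\kappa\ge0$, $p\in[0,1]$.*

*Proof.* The independent sets are the singletons. For $I=\{A\}$ we have $B\in I^-$, and the only helper of $B$ is $C\in I^+$. So $I$ is not viable, and by symmetry no set is. ∎

*Intuition.* Suppose that $A$ has a one-club of size $N$, missing piece $r$. The club caches file $C$, so $C$-peers leave quickly. This leaves $B$ without a helper, and its population grows to order at least $\sqrt N$.

A $B$-peer holding $r$ can now finish essentially only by meeting other $B$-peers, and it passes $r$ to them at least as often as they serve it. The holders of $r$ therefore behave like a branching process that is at least critical, and the seed restarts it whenever it dies out. Its mean size is unbounded, and so is the rate at which it drains the club. The use of an odd cycle to exclude a lasting winner is familiar from the repressilator [12].

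The proof uses the Lyapunov function

$$V(\mathbf x)=\sum_W\frac{n_W^2}{\lambda_W}+\epsilon\,\Phi(\mathbf x)^2 .$$

Here $\Phi$ is the sum of $|\mathcal F_W\setminus S|$ over all peers, so $|\mathbf x|\le\Phi\le K|\mathbf x|$. We fix $\gamma>0$ such that

$$U/\lambda(I)\ge1+2\gamma\quad\text{for every viable }I,\tag{1}$$

and set $\epsilon=\gamma/(|\lambda|K^2)$.

The drift $QV$ can be positive in arbitrarily large states. We therefore average it over a window whose length depends on the state, in the manner of [13].

### A. Upper Bound on the Unit-Transition Drift

Let $y_W$ be the number of $W$-peers of one-club types. Put

$$\Theta(\mathbf x)=\sum_W\frac{1}{\lambda_W}\Big(\frac{y_W}{|\mathbf x|}\Big)^2,$$

with $\Theta=0$ in the empty state.

**Lemma 1.** *There is a constant $C_0$ such that, in every state,*

$$QV\le C_0+(2+2\gamma)|\mathbf x|-|\mathbf x|\,(\epsilon D+2U\Theta).$$

*Proof.* Arrivals contribute $2|\mathbf x|+M$ to the drift of $\sum_W n_W^2/\lambda_W$. The seed removes a one-club $W$-peer at rate $Uy_W/|\mathbf x|$, which lowers the sum by at least $(2y_W-1)/\lambda_W$. No other transition raises the sum. Its drift is thus at most $2|\mathbf x|-2U|\mathbf x|\Theta$ plus a constant.

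An arrival raises $\Phi$ by at most $K$. A transition with $d$ downloads lowers $\Phi$ by at least $d$, and hence lowers $\Phi^2$ by at least $d\Phi$. So

$$Q\Phi^2\le|\lambda|K^2(2|\mathbf x|+1)-|\mathbf x|D.$$

Multiplying by $\epsilon$ and adding gives the lemma. ∎

### B. Averaging over a Window

Start the chain in a state $\mathbf x_0$ with $N=|\mathbf x_0|$ large. Put

$$\omega=(\log N)^{1/4},\qquad T=\omega\sqrt N .$$

Let $\tau$ be an independent exponential time of mean $T$. Let $\sigma$ be the first time at which the number of arrivals exceeds $\omega^2\sqrt N$ or the number of downloads exceeds $N^{3/4}$. Before $\sigma$, each coordinate of the state is within $O(N^{3/4})$ of its initial value.

For a function $g$ of the state, define

$$\langle g\rangle=\mathbb E\big[g(\mathbf x(\tau));\,\tau<\sigma\big]=\frac1T\,\mathbb E\int_0^{\tau\wedge\sigma}g(\mathbf x(t))\,dt .$$

For a set of states $E$, we write $\langle E\rangle$ for the average of its indicator. Dynkin's formula gives $T\langle Qg\rangle=\mathbb E\,g(\mathbf x(\tau\wedge\sigma))-g(\mathbf x_0)$. Hence, if $0\le g\le\bar g$,

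$$\langle Qg\rangle\le\frac{\langle g\rangle+\bar g\,\mathbb P(\sigma\le\tau)}{T}\le\frac{\bar g}{T}.\tag{2}$$

The next result describes the large states from which the average download rate can stay bounded. It is the main step of the proof.

**Proposition 1.** *Under RF, consider a sequence of initial states with $N\to\infty$, $\mathbf x_0/N\to\mathbf f$ and $\langle D\rangle=O(1)$. Then:*

*a) $\mathbb P(\sigma\le\tau)=O(\omega^{-3})$;*

*b) every type with positive mass under $\mathbf f$ is a one-club type;*

*c) the set $I$ of swarms with positive mass under $\mathbf f$ is viable.*

The proof is in Appendix A.

### C. Proof of Theorem 2

We first claim that, for all initial states with $N$ sufficiently large,

$$\mathbb E\,QV(\mathbf x(\tau))\le-\gamma N.\tag{3}$$

Suppose that (3) fails along a sequence with $N\to\infty$. Pass to a subsequence on which $\mathbf x_0/N\to\mathbf f$. We have $\mathbb E|\mathbf x(\tau)|\le N+|\lambda|T=(1+o(1))N$, and $|\mathbf x(t)|\ge(1-o(1))N$ before $\sigma$. Lemma 1 then gives

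$$\epsilon\langle D\rangle+2U\langle\Theta\rangle\le2+3\gamma+o(1).\tag{4}$$

In particular $\langle D\rangle=O(1)$, so Proposition 1 applies. Let $f_W$ be the mass of swarm $W$. By parts a) and b) and the Cauchy–Schwarz inequality,

$$\langle\Theta\rangle\to\sum_{W\in I}\frac{f_W^2}{\lambda_W}\ge\frac1{\lambda(I)}.$$

By part c) and (1), $\lim 2U\langle\Theta\rangle\ge2+4\gamma$. This contradicts (4), so (3) holds.

Both $V$ and $QV$ grow polynomially, and $|\mathbf x(t)|$ is at most $N$ plus a Poisson process. Dynkin's formula therefore applies at time $\tau$, and (3) gives

$$\mathbb E\,V(\mathbf x(\tau))\le V(\mathbf x_0)-\gamma NT.$$

Put $\varphi(\mathbf x_0)=\mathbb E\int_0^\tau(1+|\mathbf x(t)|)\,dt$. Choose $N_0$ so that $N\ge N_0$ implies both (3) and $1\le\varphi\le2NT$. For the finitely many states with $N<N_0$, let $\tau$ have mean one instead, so that again $\varphi\ge1$. For some constant $C_1$ and all states,

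$$\mathbb E\,V(\mathbf x(\tau))\le V(\mathbf x_0)-\tfrac\gamma2\varphi(\mathbf x_0)+C_1\mathbf 1\{|\mathbf x_0|<N_0\}.\tag{5}$$

Now sample the chain repeatedly, each time using the window of the last sampled state. Call the samples $\mathbf x_0,\mathbf x_1,\dots$, and let $J$ be the index of the first empty one.

From a state with fewer than $N_0$ peers, the next sample is empty with probability at least some $p_0>0$, because the seed may serve everyone before any arrival. The expected number of such samples before $J$ is thus at most $1/p_0$. Summing (5) gives

$$\frac\gamma2\,\mathbb E\sum_{j<J}\varphi(\mathbf x_j)\le V(\mathbf x_0)+\frac{C_1}{p_0}.$$

Since $\varphi\ge1$, the index $J$ is almost surely finite. The expectation on the left is then at least $\mathbb E\int_0^{t_0}(1+|\mathbf x(t)|)\,dt$. ∎

## IV. Discussion

Table I applies Theorems 1 and 2 to several networks of three swarms.

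**Table I.** Stability region of RF, up to its boundary.

| Helper graph | Region |
|---|---|
| no arcs (selfish) | $\lambda_1+\lambda_2+\lambda_3<U$ |
| $1\to2\to3$ | $\lambda_1+\lambda_3<U$ |
| $1\to2\to3\to1$ | all arrival rates |
| $1\to2\to3\to1$ and $1\to3$ | $\lambda_1<U$ |
| all arcs (altruistic) | $\max_j\lambda_j<U$ |

### A. More Than Three Swarms

**Corollary 2.** *For every $M\ge3$ there is a helper graph on $M$ swarms, each helping at most two others, for which RF is stable at all arrival rates.*

*Proof.* Take three non-empty groups of swarms $G_0,G_1,G_2$. Let each swarm of $G_j$ help each swarm of $G_{j+1}$, with indices modulo 3. If $I$ meets $G_j$, then $G_{j-1}\subseteq I^-$, and all helpers of these swarms lie in $G_{j+1}\subseteq I^+$. So no set is viable, and the same holds for a disjoint union of such graphs. Use one component with group sizes $(1,1,1)$, $(1,1,2)$ or $(1,2,2)$, and triangles for the rest. ∎

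### B. An Odd Cycle Is Necessary

**Corollary 3.** *Suppose that the helper graph has no directed odd cycle, or that it has at most three vertices and is not the directed triangle. If $\lambda_W>U$ for all $W$, then every work-conserving policy is unstable.*

*Proof.* Richardson's theorem [14] states that a finite digraph with no directed odd cycle has an independent set $I$ such that every other vertex is in $I^+$. Such a set is admissible. In the remaining case the graph is a directed triangle with at least one reverse arc added. Some swarm then helps both others, so it forms an admissible singleton. Apply Theorem 1. ∎

### C. Reciprocal Help

**Corollary 4.** *Suppose that the helper graph is symmetric, and let $\lambda^*$ be the maximum of $\lambda(I)$ over independent sets. If $\lambda^*<U$, then RF is stable. If $\lambda^*>U$, then every work-conserving policy is unstable. Deciding whether RF is stable is coNP-hard.*

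*Proof.* Here $I^-=I^+$, so every independent set is admissible and viable. For hardness, take any undirected graph and any positive integer $q$. Use single-piece files with $\lambda_W=2$ and $U=2q-1$. The network is stable exactly when the graph has no independent set of size $q$. Deciding whether such a set exists is NP-complete [15]. ∎

For the complete graph, this is the region $\max_W\lambda_W<U$ found in [9].

### D. One-Way Help

**Corollary 5.** *Let $I_0$ be the set of swarms that have no helper, and suppose that every other swarm has a helper in $I_0$. If $\lambda(I_0)<U$, then RF is stable. If $\lambda(I_0)>U$, then every work-conserving policy is unstable.*

*Proof.* The set $I_0$ is admissible. If $I\not\subseteq I_0$, then $I^-$ contains a swarm with no helper, so $I$ is not viable. ∎

For example, with the single arc $B\to A$ and $\lambda_B<U$, the network is stable for every $\lambda_A$. If $A$ returns the favor, the network is unstable whenever $\lambda_A>U$.

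### E. Comparison with RFwPMS

RFwPMS works for every choice of caches and ally-sets, and pays for this with suppression. Our construction needs a suitable choice, and pays with the storage and traffic of extra files.

Our rule also differs from RFwPMS in giving no priority to a peer's own file. A peer can receive an extra piece in place of a wanted one, though at most $|\mathcal F_W\setminus W|$ times during its stay. Corollary 1 would be false as stated under strict priority without suppression. With single-piece files and an empty start, no peer present would ever hold a piece, and the network would be an M/M/1 queue with service rate $U$.

## V. Conclusions

In the multi-swarm model of [1], stability at all arrival rates does not require suppression. For three disjoint files, cyclic help and rarest-first over the whole cache suffice. No helper graph on fewer swarms achieves this under any work-conserving policy.

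Two questions remain open. First, Theorems 1 and 2 leave a gap for some graphs. The directed 5-cycle, for instance, has viable sets but no admissible set. Second, we have shown that the mean sojourn time on the triangle is finite, but we have not bounded its dependence on the arrival rates.

## Appendix A: Proof of Proposition 1

Throughout, $N$ is sufficiently large, and statements about states refer to states that can occur before $\sigma$. Implied constants may depend on the model and on the sequence, but not on $N$ or on the current state.

The expected number of downloads up to time $\tau\wedge\sigma$ is

$$T\langle D\rangle=O(T).\tag{A.1}$$

The number of arrivals up to time $\tau$ is geometric, with third moment $O(T^3)$. By Markov's inequality,

$$\mathbb P(\sigma\le\tau)\le\frac{O(T^3)}{(\omega^2\sqrt N)^3}+\frac{O(T)}{N^{3/4}}=O(\omega^{-3}).$$

This proves part a). In particular $\langle1\rangle\to1$.

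Call a type *large* if it has positive mass under $\mathbf f$. There is $\delta>0$ with the following property. The seed contacts the peers of each large type at rate at least $\delta$. Every peer of another type unchokes them, and is unchoked by them, at rates at least $\delta$.

Since RF is work-conserving, each large type $(A,S)$ satisfies two bounds.

- **(F1)** At most $D/\delta$ peers of $A$ or of its helpers hold a piece of $\mathcal F_A\setminus S$.
- **(F2)** If $A\to W$ and $W\subseteq S$, then $n_W\le D/\delta$.

### A. Large Types Are One-Clubs

**Lemma 2.** *Every large type is a one-club type.*

*Proof.* Let $(A,S)$ be large and choose $r\in A\setminus S$. Suppose that $\mathcal F_A\setminus S$ contains another piece $r'$. Let $Z$ count the $A$-peers who lack $r$ and hold a piece outside $S$. By (F1), $\langle Z\rangle=O(1)$.

When an $(A,S)$-peer downloads a piece other than $r$, it stays in the network and joins those counted by $Z$. Seed contacts and unchokes cause this at rate at least $\delta/2$:

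- If $Z\ge1$, any counted peer causes it by unchoking an $(A,S)$-peer.
- If $Z=0$, every $A$-peer holding $r'$ also holds $r$, so $c_A^{(r')}\le c_A^{(r)}$. The seed then selects $r$ with probability at most $1/2$.

The count $Z$ falls only when a counted peer downloads $r$, and it falls by at most two. Since files are disjoint, every peer holding $r$ is in $A$ or in a helper of $A$. By (F1), a given peer downloads $r$ at rate $O((1+D)/N)$. So for each fixed $j\ge0$,

$$Q\mathbf 1\{Z>j\}\ge\frac\delta2\mathbf 1\{Z=j\}-O\Big(\frac{(j+2)(1+D)}N\Big).$$

By (2), $\langle Z=j\rangle\to0$ for every $j$. Since $\langle1\rangle\to1$, we get $\langle Z\rangle\to\infty$, a contradiction. ∎

This proves part b). A one-club peer holds every file that its swarm helps, so (F2) gives

$$n_W\le D/\delta\qquad(W\in I^+).\tag{A.2}$$

As $\langle n_W\rangle\to\infty$ for $W\in I$, the set $I$ is independent.

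Suppose that $I$ is not viable. Then there are $A\in I$ and $B\to A$ such that all helpers of $B$ lie in $I^+$. The rest of this appendix derives a contradiction.

Let $r\in A$ be the piece missing from some large type of $A$. Note that $r\in\mathcal F_B\setminus B$. Write $n=n_B$ and $c_i=c_B^{(i)}$ for $i\in\mathcal F_B$. By (F1) and (A.2),

$$c_r=O(D),\qquad\sum_{W:\,W\to B}n_W=O(D).\tag{A.3}$$

### B. The Helper Swarm Is Not Small

Put $b=\sqrt N+n(0)/\omega^2$. Before $\sigma$ we have $n\le n(0)+\omega^2\sqrt N=\omega^2b$.

**Lemma 3.** *There is $\eta\in(0,1)$ such that $\limsup\langle n<\eta b\rangle\le1/4$.*

*Proof.* Suppose first that $n(0)\ge\omega^2\sqrt N$. Then $b\le n(0)/2$, so reaching $n<\eta b$ takes at least $\omega^2\sqrt N/2$ downloads. By (A.1), $\langle n<\eta b\rangle=O(1/\omega)$.

Otherwise $b<2\sqrt N$. Put $\ell=\lceil2\eta\sqrt N\rceil\ge\eta b$. A $B$-peer downloads only from the seed, from $B$-peers and from peers of helpers of $B$. By (A.3) it departs at rate $O((1+n+D)/N)$. Departures change $n\wedge\ell$ only when $n\le\ell+1$. Hence

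$$Q(n\wedge\ell)\ge\lambda_B\mathbf 1\{n<\ell\}-C_2\frac{(\ell+1)(\ell+2+D)}N,$$

where $C_2$ does not depend on $\eta$. By (2),

$$\lambda_B\langle n<\ell\rangle\le\ell/T+4C_2\eta^2+o(1).$$

Since $\ell/T\to0$, it suffices to choose $\eta$ small. ∎

### C. Carriers of the Missing Piece

A holder of $r$ need not upload $r$, since it may hold a rarer piece. We therefore single out holders for whom this cannot happen.

Since $\langle c_r\rangle=O(1)$, we can fix an integer $k\ge1$ with $\langle c_r>k\rangle\le1/4$ along the sequence.

For an integer $\theta$, let $E_\theta$ be the set of states in which some $c_i$ equals $\theta+1$ or $\theta+2$. A state lies in at most $2K$ of these sets, so $\sum_\theta\langle c_r\mathbf 1\{E_\theta\}\rangle=O(1)$. The sum of $1/\theta$ over $N^{1/10}\le\theta\le N^{1/5}$ is at least $(\log N)/20$. We can therefore choose $\theta$ in this range with

$$\theta\,\langle c_r\mathbf 1\{E_\theta\}\rangle=O(1/\log N)=O(\omega^{-4}).\tag{A.4}$$

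Call a piece $i\in\mathcal F_B$ **scarce** if $c_i\le\theta$. Call a $B$-peer

- **plain** if it holds neither $r$ nor any scarce piece;
- a **carrier** if it holds $r$ and none of its other pieces is scarce.

Let $P$ be the number of plain peers and $z$ the number of carriers. Then $z\le c_r$ and $n-P\le K\theta+c_r$. Since $\langle z\rangle=O(1)$, we can choose an integer $m\in[\omega^3,2\omega^3]$ with

$$\langle z\mathbf 1\{z=m\}\rangle=O(\omega^{-3}).\tag{A.5}$$

For large $N$, both $m$ and $\theta$ exceed $k+1$.

Put

$$\nu=\frac{\mu P}{|\mathbf x|-1},\qquad\chi=1+\frac{2\kappa}\mu .$$

A non-plain $B$-peer unchokes plain peers at rate $\nu$, and is unchoked by them at the same rate. Any $B$-peer receives pushes from plain peers at rate at most $\chi\nu$.

Call a contact of a $B$-peer **irregular** for that peer if the other party is the seed, a peer of a helper of $B$, or a non-plain $B$-peer. By (A.3), each $B$-peer has irregular contacts at rate at most

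$$\rho=C_3(\theta+D)/N$$

for some constant $C_3$. Hence each $B$-peer departs at rate at most $\chi\nu+\rho$. It can download $r$ or a scarce piece only in an irregular contact.

Define

$$g(z)=\sum_{j=1}^z\Big(2-\frac1j\Big),\qquad s=\sum_{i\in\mathcal F_B}(k-c_i)^+\le Kk.$$

Let $a_0=K^{-1}\min\{1,U/(2\mu)\}$, and define $\alpha\in(0,1)$ by

$$(\alpha^{-1}-1)\,a_0=K(k+1)\chi+1.\tag{A.6}$$

Our test function is

$$H=\begin{cases}g(z\wedge m)&\text{if }z\ge1,\\ \alpha^{1+s}&\text{if }z=0\text{ and }c_r\le k,\\ 0&\text{otherwise.}\end{cases}$$

The convexity of $g$ turns balanced births and deaths of carriers into positive drift. The second case measures progress toward a new carrier. In every state,

$$g(z\wedge m)\le H\le(1+2z)\wedge2m.$$

**Lemma 4.** *With $a=\min\{\alpha^{1+Kk},1/(k+1)\}$,*

$$QH\ge a\nu\mathbf 1\{c_r\le k\}-O\Big(m\theta\rho+\nu\big[\theta c_r\mathbf 1\{E_\theta\}+m\mathbf 1\{c_r>\theta\}+z\mathbf 1\{z=m\}\big]\Big).$$

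*Proof.* **Case 1: $z\ge1$.** Call a transition a *crossing* if it makes a non-scarce piece scarce. A crossing requires the departure of a $B$-peer holding a piece of count $\theta+1$ or $\theta+2$. Crossings therefore occur only on $E_\theta$, at rate at most $K(\theta+2)(\chi\nu+\rho)$. Each lowers $H$ by at most $2(c_r\wedge m)$. Their total cost is

$$O\big(\nu\theta c_r\mathbf 1\{E_\theta\}+m\theta\rho\big).$$

In any other transition, a carrier remains a carrier unless it departs or downloads a scarce piece. So only contacts involving a carrier can lower $H$.

Contacts that are irregular for a carrier have total rate at most $z\rho$. Without a crossing, each lowers $z$ by at most two. It then lowers $H$ by at most four, and not at all if $z\ge m+2$. The cost is $O(m\rho)$.

It remains to treat non-crossing contacts between a carrier and a plain peer. If $c_r>\theta$, they lower $z$ at rate at most $z\chi\nu$, by one each time. This has no effect on $H$ when $z>m$, so the cost is $O(m\nu)$.

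If $c_r\le\theta$, then $r$ is the only scarce piece of each carrier. Whenever a carrier pushes to a plain peer, RF selects $r$. The recipient stays, because $r\notin B$, and becomes a carrier. There are three kinds of contact.

- In a tit-for-tat contact, the carrier can lose its status only by departing. In that event it was shown a missing piece of its own file, so it also pushed. It is replaced by a new carrier, and $z$ does not fall.
- Plain peers unchoke carriers at total rate $z\nu$. Each such contact lowers $z$ by at most one.
- Carriers unchoke plain peers at total rate $z\nu$. Such a contact is never a crossing, and it raises $z$ by one.

Their contribution to $QH$ is at least

$$z\nu\big[g((z+1)\wedge m)-2g(z\wedge m)+g((z-1)\wedge m)\big].$$

This equals $\nu/(z+1)$ if $z<m$. It is at least $-2z\nu$ if $z=m$, and it is zero if $z>m$. When $c_r\le k$ we have $z\le k<m$, so it is at least $\nu/(k+1)$. This proves the lemma in Case 1.

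**Case 2: $z=0$ and $c_r>k$.** Here $H=0$, so $QH\ge0$.

**Case 3: $z=0$ and $c_r\le k$.** We first find transitions, of total rate at least $a_0\nu$, that multiply $H$ by at least $1/\alpha$.

Let $i^*$ minimize $c_i$ over the file $B$. Let $j$ minimize $c_i$ over $\mathcal F_B\setminus\{i^*\}$, taking $j=r$ if $r$ is a minimizer. Then either $j=r$ or $c_j<c_r\le k$. In both cases $j$ is scarce, so plain peers lack it.

- If $c_j\le c_{i^*}$, then $j$ has the smallest count in $\mathcal F_B$. The seed contacts plain peers at rate $UP/|\mathbf x|\ge U\nu/(2\mu)$, and selects $j$ with probability at least $1/K$.
- If $c_j>c_{i^*}$, then some $B$-peer holds $j$ but not $i^*$. No piece in its cache has a smaller count than $j$. It unchokes plain peers at rate $\nu$, and selects $j$ with probability at least $1/K$.

The recipient does not depart. This is clear if $j\notin B$. If $j\in B$, then $c_{i^*}\le c_j\le k$, so the plain recipient also lacks $i^*$.

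If $j=r$, a carrier is created and $H$ becomes at least one. If $j\ne r$, then $s$ falls by one and $c_r$ is unchanged. Either way $H$ is multiplied by at least $1/\alpha$.

Next, $H$ can fall only in two kinds of transition:

1. A $B$-peer holding a piece of count at most $k+1$ departs. This has rate at most $K(k+1)(\chi\nu+\rho)$.
2. A non-plain $B$-peer downloads $r$. Since $r$ is scarce, there are at most $K\theta$ such peers, so this has rate at most $K\theta\rho$.

To see this, consider any other transition. Counts fall by at most two, so $s$ does not increase. If $c_r$ increases, the recipient of $r$ is plain and stays. The uploader holds $r$, so if it is a $B$-peer it also stays. No piece becomes scarce, and the recipient becomes a carrier. Thus $H$ does not fall.

By (A.6) and $\alpha^{1+Kk}\le H\le1$,

$$QH\ge H\big[(\alpha^{-1}-1)a_0\nu-K(k+1)(\chi\nu+\rho)-K\theta\rho\big]\ge\alpha^{1+Kk}\nu-O(\theta\rho).$$

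This proves the lemma in Case 3. ∎

### D. Combining the Estimates

Put $\nu_0=b/N\ge N^{-1/2}$. By (2) and part a),

$$\langle QH\rangle\le\frac{1+2\langle z\rangle+2m\cdot O(\omega^{-3})}{T}=O(1/T)=o(\nu_0).$$

We now average the error terms of Lemma 4. The first satisfies

$$\langle m\theta\rho\rangle=O(m\theta^2/N)=O(\omega^3N^{-3/5})=o(\nu_0).$$

Since $n\le\omega^2b$, we have $\nu=O(\omega^2\nu_0)$. By (A.4), Markov's inequality and (A.5), the other three have total average

$$O(\omega^2\nu_0)\,\big(\omega^{-4}+m/\theta+\omega^{-3}\big)=o(\nu_0).$$

Lemma 4 therefore gives

$$\langle\nu\mathbf 1\{c_r\le k\}\rangle=o(\nu_0).\tag{A.7}$$

On the other hand, Lemma 3 and the choice of $k$ give $\langle c_r\le k,\ n\ge\eta b\rangle\ge1/2-o(1)$. In these states $P\ge\eta b-K\theta-k\ge\eta b/2$, so $\nu\ge\mu\eta\nu_0/4$. This contradicts (A.7). Hence $I$ is viable, which proves part c). ∎

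## Appendix B: Proof of Theorem 1

For each $A\in I$ fix $r_A\in A$. The *club* of $A$ consists of the peers of type $(A,\mathcal F_A\setminus\{r_A\})$. In this appendix $y_A$ denotes its size. Start with $n_0$ peers in each club and no other peers, and put $L_t=n_0+t$.

A peer is *young* if its swarm is in $I\cup I^-$ and it is not in a club. Let $Y$ count the young peers. A peer is *infected* if it holds some $r_A$. Since files are disjoint and $I$ is independent, all infected peers are young.

Every young peer can download from some club. A young peer of $A\in I$ lacks a piece that the club of $A$ holds. A peer of $B\in I^-\subseteq I^+$ is helped by some $A\in I$, whose club holds all of file $B$.

Put $\gamma_0=\min\{1,\lambda(I)-U\}$ and $\Lambda=2M+|\lambda|+1$. Choose $\delta_0\in(0,1/3]$ and $\varepsilon>0$ such that

$$\delta_0(3+8U/\gamma_0)\le\min_W\lambda_W,\qquad4\varepsilon\le\delta_0,\qquad8M\varepsilon\le\gamma_0 .$$

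Let $\xi$ be the infimum of the times at which $|\mathbf x(t)|>\Lambda L_t$ or some $y_A<\delta_0L_t$. We show that $\mathbb P(\xi=\infty)\to1$ as $n_0\to\infty$, which proves instability. Below, $C$ denotes constants that do not depend on $n_0$ or $t$.

*Step 1: Young peers are few.* Before $\xi$, unchokes from the clubs give each young peer a piece at rate at least $a_1=\mu\delta_0/\Lambda$. Let $\Psi$ be the sum of $|\mathcal F_W\setminus S|$ over young peers, so that $Y\le\Psi\le KY$. Only arrivals raise $\Psi$. Hence, before $\xi$,

$$Q\Psi^2\le|\lambda|(2K\Psi+K^2)-\frac{a_1}K\Psi^2\le C-\frac{a_1}{2K}\Psi^2.\tag{B.1}$$

Since $\Psi(0)=0$, Dynkin's formula applied to $e^{a_1t/(2K)}\Psi^2$ gives $\mathbb E[Y(t)^2;\,t<\xi]\le C$.

*Step 2: The missing pieces rarely spread.* Let $S_A(t)$ count the seed's uploads to the club of $A$. Let $R(t)$ count all other downloads of the pieces $r_A$, $A\in I$.

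Before $\xi$, young peers download these pieces at total rate at most

$$\frac{Y\big(U+(\mu+2\kappa)Y\big)}{|\mathbf x|-1}\le\frac{CY^2}{L_t}.$$

By Step 1, the expected number of such downloads up to time $t\wedge\xi$ is at most $C\log(L_t/n_0)$. This also bounds the expected number of peers infected by then.

Each infected peer makes at most $K$ downloads, at rate at least $a_1$. Its expected remaining stay before $\xi$ is thus at most $K/a_1$, and it pushes at rate at most $\mu+2\kappa$. Therefore

$$\mathbb E\,R(t\wedge\xi)\le C\log(L_t/n_0).\tag{B.2}$$

*Step 3: Uniform bounds.* Let $\Pi_W(t)$ count the arrivals to swarm $W$. We claim that, with probability tending to one, each of

$$|\Pi_W(t)-\lambda_Wt|,\qquad\Big|S_A(t)-\int_0^t\frac{Uy_A}{|\mathbf x|}\,du\Big|,\qquad Y(t),\qquad R(t)\tag{B.3}$$

is at most $\varepsilon L_t$ for all finite $t\le\xi$.

Consider the times with $2^jn_0\le L_t\le2^{j+1}n_0$. The first two quantities are absolute values of martingales with variance $O(2^jn_0)$. By Doob's inequality they violate the bound with probability $O(1/(2^jn_0))$. The same estimate holds for $Y$, by stopping when $\Psi$ first exceeds $\varepsilon2^jn_0$ and using $Q\Psi^2\le C$ from (B.1). For $R$, Markov's inequality and (B.2) give $O((j+1)/(2^jn_0))$. The sum over $j\ge0$ is $O(1/n_0)$, which proves the claim.

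*Step 4: The clubs keep growing.* Work on the event of Step 3, with $t\le\xi$. Put

$$w_A(t)=n_0+\lambda_At-\int_0^t\frac{Uy_A}{|\mathbf x|}\,du .$$

The number of departures from swarm $A$ lies between $S_A$ and $S_A+R$. Each $A$-peer present is young or in the club. So (B.3) gives $|y_A-w_A|\le4\varepsilon L_t$.

Since $\sum_Ay_A\le|\mathbf x|$, we have $\sum_Aw_A\ge n_0+(\lambda(I)-U)t\ge\gamma_0L_t$. Hence $|\mathbf x|\ge\gamma_0L_t/2$.

Whenever $w_A\le3\delta_0L_t$, we have $y_A\le4\delta_0L_t$, and so

$$w_A'\ge\lambda_A-8U\delta_0/\gamma_0\ge3\delta_0 .$$

As $w_A(0)\ge3\delta_0L_0$, it follows that $w_A\ge3\delta_0L_t$ throughout. Thus $y_A\ge2\delta_0L_t$. The bound on arrivals also gives $|\mathbf x|\le(\Lambda-1)L_t$. By right-continuity, these two inequalities rule out a finite $\xi$. The population therefore grows at least linearly.

Finally, under RF our initial state is reachable from the empty state. For each $A\in I$, let one peer arrive. All pieces it lacks have count zero in its swarm, so the seed may give it exactly $\mathcal F_A\setminus\{r_A\}$. Further arrivals can then copy this set from it. ∎

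## Appendix C: List of Important Symbols

- $B\to A$: swarm $B$ caches file $A$ and uploads to swarm $A$.
- $I^+$, $I^-$: the swarms helped by $I$, and the swarms helping $I$.
- $U,\mu,\kappa$: seed, optimistic-unchoke and tit-for-tat rates.
- $n_W$, $c_W^{(i)}$: population of swarm $W$, and its count of piece $i$.
- $D$: total download rate.
- $T$, $\langle\cdot\rangle$: mean window length and window average (Section III-B).
- $\theta$, $z$, $H$: scarcity threshold, number of carriers, and test function (Appendix A).
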